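# Neuro-Symbolic Learnability over General Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when the hidden concepts of a neuro-symbolic (NeSy) task can be learned from final answers alone. He and Li (2025) showed that this is possible exactly when a derived constraint satisfaction problem (DCSP) has a unique solution, provided that every hypothesis already clusters the inputs perfectly. They left general hypothesis spaces open. We remove the clustering requirement under a resampling assumption, which holds whenever inputs are drawn independently given their concepts. A unique DCSP solution then suffices for every hypothesis space of finite Natarajan dimension, even where plain empirical risk minimization fails. We determine the worst-case sample complexity up to constant factors for a fixed concept space and sequence length. We also give a necessary and sufficient condition for learnability over an arbitrary hypothesis space.

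## 1. Introduction

A hybrid NeSy system, such as DeepProbLog (Manhaeve et al., 2018) or abductive learning (Dai et al., 2019), has two parts. A model $f$ reads a concept from each raw input, and a knowledge base turns the concepts into an answer. Only inputs and answers are observed in training, yet the aim is to recover the true labeling function $g$.

He and Li (2025) settled when this is possible over the *restricted* hypothesis space $\mathcal F^*$, whose members all partition the inputs exactly as $g$ does. The task is learnable if and only if its DCSP has a unique solution. In that case $N>\kappa^{-1}\log(|\mathcal B|/\epsilon)$ examples suffice, where $\mathcal B$ is the set of concept sequences that occur and $\kappa$ is a lower bound on their probabilities. Over $\mathcal F^*$, however, the learner only has to name clusters that it already knows. The authors list the removal of this restriction as an open challenge.

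The obstacle appears in a simple task. Suppose the data are images of correct equations such as $3+4=7$. Only one naming of the digit clusters makes every equation correct. But a general hypothesis may read every digit as $0$, and it then fits the data perfectly. Minimizing the NeSy risk cannot exclude it.

Such a hypothesis nevertheless makes a claim that can be checked: images with the same predicted concept are interchangeable. Exchanging those images produces equations that another consistent hypothesis, namely $g$, rejects. We turn this check into a learner.

**Theorem 1.1 (Informal).** *Suppose that inputs are drawn independently given their concepts, or satisfy the weaker Assumption 3.2.*

- *If the DCSP has a unique solution, the task is learnable over every hypothesis space of Natarajan dimension $d<\infty$. For a fixed concept space and sequence length, concept error $\epsilon$ is reached with probability $1-\delta$ from*
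$$N=O\!\left(\frac{d\log(1/\eta)+\log(1/\delta)}{\kappa\,\eta}\right),\qquad \eta=\min\{\epsilon,\kappa\},$$
*examples. In the worst case no learner improves on this by more than a constant factor.*
- *Otherwise, no algorithm learns the task if the hypothesis space also contains a relabeling of $g$ by another solution.*

The formal versions are Theorems 4.7 and 4.8. They show that the criterion survives without the clustering property, while the cost at constant accuracy rises from about $1/\kappa$ to about $1/\kappa^2$. Theorem 4.10 characterizes learnability for every hypothesis space, whatever the number of DCSP solutions.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the learner, the theorems and examples. Sections 5 and 6 discuss limitations and conclude. Proofs are in the appendix.

## 2. Related Works

Hypotheses that satisfy the knowledge base with wrong concepts are called reasoning shortcuts. Marconato et al. (2023) describe them as maps between concepts, which need not be injective. They show that, under a content–style separation assumption, an ideal reconstruction penalty removes the non-injective ones. Bortolotti et al. (2025) extend the analysis to learned inference layers, and Jia et al. (2025) relate the error of unsupervised NeSy learning to the symmetries of the knowledge base. Takemura et al. (2026) and Xu (2026) study the symmetries and complexity of the constraint problem itself. We use the observation, also made by Takemura et al., that uniqueness excludes transpositions of concepts.

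Three statistical analyses are closest to ours. The first is that of He and Li (2025), described above. Wang et al. (2023) allow any class of finite Natarajan dimension, but require the inputs of an example to be i.i.d., which excludes data such as correct equations. They need no lower bound $\kappa$, so their setting and ours are incomparable. Tao et al. (2024) allow dependent concepts and prove recovery at the population level when a known probability matrix has full row rank. They observe that this sufficient condition fails for decimal equations. We need neither the rank condition nor knowledge of the concept distribution.

Several ingredients have a history outside NeSy learning. Identifying classes through their contexts goes back to Brown et al. (1992) and to co-training (Blum and Mitchell, 1998). Selecting a hypothesis by its worst score against all rivals follows Yatracos (1985). Our lower bound uses the standard second-moment method and embeds a problem of learning from positive and unlabeled data (see Mansouri and Ben-David, 2025).

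## 3. Preliminaries

### 3.1 Problem Setup

Let $\mathcal X$ be the input space, taken countable to avoid questions of measurability. Let $\mathcal Z$ be the concept space, with $|\mathcal Z|=L\ge2$. The knowledge base is a known map $\sigma:\mathcal Z^m\to\mathcal Y\cup\{\bot\}$, where $\bot$ marks rejected sequences. We may assume $|\mathcal Y|\le L^m$. Maps on $\mathcal X$ or $\mathcal Z$ act on sequences coordinatewise, and $\mathbf z^{i\leftarrow c}$ denotes $\mathbf z$ with its $i$th entry replaced by $c$.

Let $\mathcal F\subseteq\mathcal Z^{\mathcal X}$ be the hypothesis space. An *instance* consists of $g\in\mathcal F$ and a distribution of $\mathbf x\in\mathcal X^m$ such that $\mathbf z=g(\mathbf x)$ has an answer $y=\sigma(\mathbf z)\in\mathcal Y$ almost surely. The learner receives $N$ i.i.d. copies of $(\mathbf x,y)$.

Let $P$ be the law of $\mathbf z$ and $\mathcal B$ its support. Let $I$ be an independent uniform position in $[m]$, and let $\mu$ be the law of $x_I$. Write $\mu_a=\mu(g=a)$, $\mu_{\min}=\min_a\mu_a$ and $Q_a=\mu(\cdot\mid g=a)$. The *concept risk* is $R_{0/1}(f)=\mu(f\ne g)$.

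**Assumption 3.1 (Non-vanishing Probability).** Every concept occurs in some sequence of $\mathcal B$, and $P(\mathbf z)\ge\kappa>0$ for all $\mathbf z\in\mathcal B$.

**Assumption 3.2 (Resampling).** There is $\rho\in(0,1]$ such that, for all $i\in[m]$ and $U\subseteq\mathcal X$, almost surely
$$\Pr[x_i\in U\mid \mathbf z,(x_j)_{j\ne i}]\ \ge\ \rho\,Q_{z_i}(U).$$

The first assumption follows He and Li. The second replaces their clustering property. It holds with $\rho=1$ when each $x_i$ is drawn independently from a pool for the concept $z_i$, which is the usual way to build NeSy benchmarks. Smaller $\rho$ allows dependence, such as shared handwriting. The concepts themselves may be arbitrarily dependent.

Assumption 3.2 cannot simply be dropped. Consider addition with $\mathbf x=((a,b,1),(a,b,2))$ for uniform digits $a,b$. One hypothesis reads this pair as $(a,b)$, another reads it as $(b,a)$, and the two generate identical data.

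A set is *N-shattered* by $\mathcal F$ if one can fix two distinct concepts at each of its points so that every way of choosing between them is realized in $\mathcal F$. The *Natarajan dimension* is the supremum of the sizes of such sets.

### 3.2 Neuro-Symbolic Methods

Probabilistic and abductive methods optimize surrogates of the NeSy risk
$$R_{\rm NeSy}(f)=\Pr[\sigma(f(\mathbf x))\ne y].$$
Empirical risk minimization (ERM) returns any hypothesis that makes no such mistake on the sample. Our learner is an ERM with a particular rule for breaking ties. Over $\mathcal F^*$ it therefore keeps the guarantee of He and Li, with no need for Assumption 3.2.

## 4. Learnability Analysis

**Definition 4.1.** Fix $\sigma$ and $\mathcal B$. The task is *learnable over $\mathcal F$* if for all $\kappa,\rho,\epsilon,\delta\in(0,1]$ there are a learner and a sample size with the following property. On every instance with support $\mathcal B$ that satisfies Assumptions 3.1 and 3.2, the output $\hat f$ has $R_{0/1}(\hat f)\le\epsilon$ with probability at least $1-\delta$.

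In all negative results the learner may be randomized and may output a function outside $\mathcal F$.

### 4.1 General Hypothesis Space

A *test* is a set $W\subseteq\mathcal Z^m\times\mathcal Y$ of patterns that are suspected never to occur. Put $r(h,W)=\Pr[(h(\mathbf x),y)\in W]$, and call $W$ *null* if $r(g,W)=0$. The knowledge base supplies the null test
$$W_0=\{(\mathbf z',y):\sigma(\mathbf z')\ne y\},$$
for which $r(h,W_0)=R_{\rm NeSy}(h)$.

**Definition 4.2.** Let $f,h\in\mathcal F$. Draw $(\mathbf x,y)$ and $I$, and replace $x_I$ by a fresh input from $\mu(\cdot\mid f=f(x_I))$ to obtain $\tilde{\mathbf x}$. The *swap risk* is $S(f;h,W)=\Pr[(h(\tilde{\mathbf x}),y)\in W]$.

With the convention $0/0=0$,
$$S(f;h,W)=\sum_{b,c\in\mathcal Z}\frac{u_{bc}\,v_{bc}}{w_b},\tag{1}$$
where
$$u_{bc}=\Pr[f(x_I)=b,\ (h(\mathbf x)^{I\leftarrow c},y)\in W],\qquad v_{bc}=\mu(f=b,h=c),\qquad w_b=\mu(f=b).$$
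Let $\hat r$ and $\hat S$ be the same quantities under the empirical distribution of the sample.

**Definition 4.3.** Let $\mathcal W\ni W_0$ be a family of tests. Among all $f\in\mathcal F$ with $\hat r(f,W_0)=0$, *SwapERM* returns one that minimizes
$$\max\{\hat S(f;h,W):\ h\in\mathcal F,\ W\in\mathcal W,\ \hat r(h,W)=0\}.\tag{2}$$

The extrema are attained because $\mathcal F$ has finitely many behaviors on the sample. By default, $\mathcal W$ consists of $W_0$ and all tests with at most $L^2$ patterns, so $\log|\mathcal W|=O(mL^2\log L)$. The learner is then given none of $\mathcal B$, $P$, $\kappa$ or $\rho$. If $\mathcal B=\sigma^{-1}(\mathcal Y)$, the family $\mathcal W=\{W_0\}$ may be used instead, and all results below hold for it too.

### 4.2 Derived Constraint Satisfaction Problem

The members of $\mathcal F^*$ are the maps $\pi\circ g$ with $\pi$ a permutation of $\mathcal Z$. Once all sequences have been observed, the DCSP of He and Li thus takes the following form.

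**Definition 4.4.** A *solution* of the DCSP is a permutation $\pi$ of $\mathcal Z$ with $\sigma(\pi(\mathbf z))=\sigma(\mathbf z)$ for all $\mathbf z\in\mathcal B$.

The identity is always a solution. Uniqueness is required only among permutations, so many non-injective maps may still satisfy the constraints.

Two margins measure the strength of the constraints. For a test $W$, let $\lambda_W(a,c)=\Pr[(\mathbf z^{I\leftarrow c},y)\in W\mid z_I=a]$ and
$$\lambda(W)=\min_{a\ne c}\big(\lambda_W(a,c)+\lambda_W(c,a)\big).$$
Then set
$$\lambda=\max_{W\in\mathcal W\text{ null}}\lambda(W),\qquad \gamma=\min_{\pi\ne{\rm id}}\Pr[\sigma(\pi(\mathbf z))\ne y],$$
where $\pi$ ranges over permutations.

**Lemma 4.5.** *Under Assumption 3.1, $\mu_{\min}\ge\kappa/m$. If the DCSP has a unique solution, then also $\gamma\ge\kappa$ and $\lambda\ge\kappa/m$.*

### 4.3 Conditions of Learnability

The next lemma drives the analysis. The target has small swap risk against every accurate rival. Conversely, small swap risk against the target forces a hypothesis to cluster the inputs almost correctly.

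**Lemma 4.6.** *Under Assumptions 3.1 and 3.2, for all $f,h\in\mathcal F$ and every test $W$:*

*(a) $S(g;h,W)\le r(h,W)/\rho$.*

*(b) There is a map $\phi:\mathcal Z\to\mathcal Z$ with $S(f;g,W)\ge\frac12\rho\,\lambda(W)\,\mu(\phi\circ f\ne g)$.*

The clustering property can therefore be learned from the data, which gives the main result.

**Theorem 4.7.** *Let $\mathcal F$ have Natarajan dimension at most $d$, where $d\ge1$. Consider an instance satisfying Assumptions 3.1 and 3.2, and let $\epsilon,\delta\in(0,1)$.*

- *If the DCSP has a unique solution, SwapERM has concept risk at most $\epsilon$ with probability at least $1-\delta$ whenever*
$$N\ge\frac C\tau\Big(d\log\frac{mL}\tau+\log\frac{|\mathcal W|}\delta\Big),\qquad \tau=\frac{\rho^2\lambda}{L^2}\min\Big\{\epsilon,\mu_{\min},\frac\gamma m\Big\}.\tag{3}$$
*Here $C$ is an absolute constant, and $\tau\ge\rho^2\kappa\min\{\epsilon,\kappa/m\}/(mL^2)$.*
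- *Otherwise, let $\pi\ne{\rm id}$ be a solution, and suppose $\pi\circ g\in\mathcal F$. Then $\pi\circ g$ defines a second instance with the same data and the same $\kappa$ and $\rho$. For $\epsilon<\mu_{\min}$, no learner succeeds on both with probability above $1/2$.*

For fixed $m$, $L$ and $\rho$, condition (3) gives the rate in Theorem 1.1. That rate is optimal, including its logarithm.

**Theorem 4.8.** *There are an absolute constant $c_0>0$ and a task with $L=6$, $m=2$, $\mathcal B=\sigma^{-1}(\mathcal Y)$ and a unique DCSP solution such that the following holds. Let $d\ge3$, $\kappa,\epsilon\in(0,1/250]$ and $\delta\in(0,1/8]$. There is a space $\mathcal F$ of Natarajan dimension at most $d$ for which every learner that succeeds on all instances with support $\mathcal B$ and parameters $\kappa$ and $\rho=1$ needs*
$$N\ge c_0\,\frac{d\log(1/\eta)+\log(1/\delta)}{\kappa\,\eta},\qquad\eta=\min\{\epsilon,\kappa\}.$$
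*This remains true if the learner is told $P$.*

Theorem 4.7 leaves two cases undecided. A space of infinite dimension may still be learnable. A space may also be too small to express the extra solutions of the DCSP. Two further notions settle both cases.

**Definition 4.9.** For $\mathbf t\in\mathcal X^{\mathcal Z}$, let $\mathcal F_{\mathbf t}=\{f\in\mathcal F:f(t_a)=a\text{ for all }a\}$. The *anchored dimension* of $\mathcal F$ is the supremum of the Natarajan dimensions of the classes $\mathcal F_{\mathbf t}$, with the empty class counted as $0$.

For $\Gamma\subseteq\mathcal Z^2$, write $\mathbf z\,\Gamma\,\mathbf z'$ if $(z_i,z_i')\in\Gamma$ for all $i$. Call $\Gamma$ a *shortcut relation* if

1. both its projections equal $\mathcal Z$;
2. $\mathbf z\,\Gamma\,\mathbf z'$ implies $\sigma(\mathbf z)=\sigma(\mathbf z')$, where the value $\bot$ is included;
3. it is not the identity relation.

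The space $\mathcal F$ *realizes* $\Gamma$ if $\Gamma\subseteq\{(f(x),f'(x)):x\in\mathcal X\}$ for some $f,f'\in\mathcal F$.

**Theorem 4.10.** *Suppose that $\mathcal B=\sigma^{-1}(\mathcal Y)$ and that every concept occurs in $\mathcal B$. The task is learnable over an arbitrary space $\mathcal F$ if and only if $\mathcal F$ has finite anchored dimension and realizes no shortcut relation.*

The space $\mathcal F^*$ has anchored dimension $0$. The shortcut relations it realizes are exactly the graphs of the non-identity DCSP solutions. In this setting the dichotomy of He and Li is thus the case $\mathcal F=\mathcal F^*$.

### 4.4 Examples

**Correct equations.** Let $\mathcal Z=\{0,\dots,9,+,=\}$. Let $\mathcal B=\sigma^{-1}(\mathcal Y)$ consist of the sequences $(a,+,b,=,c)$ with $a+b=c\le9$, all with the same answer. A solution fixes both operators and satisfies $\pi(a)=a\,\pi(1)$, so it is the identity.

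ERM can fail as soon as $\mathcal F$ contains the hypothesis that reads all digits as $0$. The matrix in the criterion of Tao et al. (2024) has twelve rows and five columns, so it cannot have full row rank. Theorem 4.7 nevertheless learns the task over every space of finite Natarajan dimension.

**Long addition.** Add two $n$-digit numbers with independent uniform digits, and let $\rho=1$. Here $\kappa=10^{-2n}$, so the bound of He and Li is exponential in $n$.

Changing one digit always changes the sum, so $\lambda(W_0)=2$. Also $\mu_{\min}=1/10$. For $\pi\ne{\rm id}$ the function $\pi(a)-a$ is not constant, and conditioning on all digits but one gives $\gamma\ge1/10$. With $\mathcal W=\{W_0\}$ and $\epsilon\le1/2$, condition (3) is met by
$$N=O\big(\max\{n,1/\epsilon\}\,(d\log(n/\epsilon)+\log(1/\delta))\big).$$

### 4.5 Ensemble Unlearnable Tasks

The ensemble principle of He and Li extends in the same way.

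**Corollary 4.11.** *Suppose that finitely many tasks share $g$, satisfy Assumption 3.1, and draw their inputs independently from the same distributions $Q_a$. If the identity is their only common DCSP solution, then they are jointly learnable over every space of finite Natarajan dimension.*

*Proof.* Concatenate one independent example from each task, and take the tuple of answers as the new answer. The new task satisfies both assumptions, with $\rho=1$ and with $\kappa$ the product of the individual values. Its solutions are the common solutions. Apply Theorem 4.7. ∎

## 5. Limitation

The analysis assumes noiseless answers and a target in $\mathcal F$. It also needs Assumption 3.2, which is unnecessary over $\mathcal F^*$. The upper and lower bounds match in $d$, $\kappa$, $\epsilon$ and $\delta$ for the worst task and hypothesis space. We do not claim that the polynomial dependence on $m$, $L$ and $1/\rho$ is optimal. Finally, SwapERM solves a min–max problem over $\mathcal F$. We give no efficient implementation and report no experiments.

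## 6. Conclusion

When inputs with the same concept can be resampled, the DCSP criterion does not depend on a clustered hypothesis space. Breaking ERM ties by the swap risk learns the clusters together with their names, at the optimal worst-case rate. Over an arbitrary hypothesis space, the only obstacles to learning are infinite anchored dimension and a realized shortcut relation.

# Appendix

## A. Proofs

We use two published facts.

**Fact 1 (Haussler and Long, 1995).** A class of Natarajan dimension at most $d\ge1$ has at most $\sum_{j\le d}\binom nj\binom L2^j\le(enL^2/d)^d$ restrictions to any $n\ge d$ points.

**Fact 2 (Boucheron et al., 2005, Theorem 5.1).** Let $\mathcal E$ be a class of events with growth function $\Pi$, and put $\alpha=4(\log\Pi(2N)+\log(8/\delta))/N$. With probability at least $1-\delta$, every event in $\mathcal E$, with probability $p$ and empirical frequency $\hat p$, satisfies $p-\hat p\le\sqrt{\alpha p}$ and $\hat p-p\le\sqrt{\alpha\hat p}$.

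By the AM–GM inequality, Fact 2 gives
$$p\le2\hat p+\alpha\qquad\text{and}\qquad\hat p\le2p+\alpha.\tag{4}$$

### A.1 Proof of Lemma 4.5

Every concept occupies a position in a sequence of probability at least $\kappa$, so $\mu_{\min}\ge\kappa/m$. If the solution is unique, every $\pi\ne{\rm id}$ changes the answer of some sequence in $\mathcal B$, so $\gamma\ge\kappa$.

Fix $a\ne c$. We claim that there are $\mathbf z\in\mathcal B$ and a position $i$ with $z_i\in\{a,c\}$ such that changing $z_i$ to the other concept gives a sequence $\mathbf z'$ with $\mathbf z'\notin\mathcal B$ or $\sigma(\mathbf z')\ne\sigma(\mathbf z)$. If not, we could apply the transposition $(a\ c)$ to any sequence of $\mathcal B$ one position at a time, staying in $\mathcal B$ and preserving the answer. The transposition would then be a second solution.

The pattern $(\mathbf z',\sigma(\mathbf z))$ has probability zero under $g$. Collect one such pattern for each pair $\{a,c\}$. This gives a null test $W$ with at most $L^2$ patterns. The event that the concept sequence is $\mathbf z$ and $I=i$ has probability at least $\kappa/m$. Hence $\lambda(W)\ge\kappa/m$.

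If $\mathcal B=\sigma^{-1}(\mathcal Y)$, then $\sigma(\mathbf z')\ne\sigma(\mathbf z)$ in both alternatives. So $W\subseteq W_0$ and $\lambda(W_0)\ge\kappa/m$. ∎

### A.2 Proof of Lemma 4.6

(a) Condition on $I=i$, on $\mathbf z$ and on $(x_j)_{j\ne i}$. This determines $y$, and also the set $U$ of inputs at position $i$ that give $(h(\mathbf x),y)\in W$. The replacement input lies in $U$ with probability $Q_{z_i}(U)$. By Assumption 3.2, this is at most $1/\rho$ times the conditional probability that $x_i\in U$. Take expectations.

(b) Use (1) with $h=g$, so that $v_{ba}=\mu_aQ_a(f=b)$. The event $(\mathbf z^{I\leftarrow c},y)\in W$ is determined by $\mathbf z$ and $I$. Given these, $f(x_I)=b$ has probability at least $\rho\,Q_{z_I}(f=b)$. Therefore
$$u_{bc}\ge\rho\sum_a v_{ba}\,\lambda_W(a,c).$$
Substitute this into (1) and discard the terms with $a=c$. Summing over unordered pairs of distinct concepts, we get
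$$S(f;g,W)\ge\rho\sum_b\sum_{\{a,c\}}\frac{v_{ba}v_{bc}}{w_b}\big(\lambda_W(a,c)+\lambda_W(c,a)\big).\tag{5}$$

Let $\phi(b)$ be a concept $a$ that maximizes $v_{ba}$. Since $\sum_av_{ba}=w_b$,
$$2\sum_{\{a,c\}}\frac{v_{ba}v_{bc}}{w_b}=w_b-\sum_a\frac{v_{ba}^2}{w_b}\ge w_b-v_{b\,\phi(b)}.$$
The right side sums over $b$ to $\mu(\phi\circ f\ne g)$. Combining this with (5) proves (b). ∎

### A.3 Proof of Theorem 4.7

Let $\mathcal E$ consist of the events
$$\{f(x_i)=b,\ (h(\mathbf x)^{i\leftarrow c},y)\in W\},\qquad\{f(x_i)=b,\ h(x_i)=c\},\qquad\{(h(\mathbf x),y)\in W\},$$
for $f,h\in\mathcal F$, $i\in[m]$, $b,c\in\mathcal Z$ and $W\in\mathcal W$. The second family includes the events $\{f(x_i)=b\}$.

**Lemma A.1.** *Suppose that (4) holds throughout $\mathcal E$. Let $\hat f$ minimize (2) over any set of empirical risk minimizers that contains $g$. Then, almost surely, $R_{\rm NeSy}(\hat f)\le\alpha$ and $S(\hat f;g,W)\le370L^2\alpha/\rho$ for every null $W\in\mathcal W$.*

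*Proof.* The first claim is (4) with $\hat p=0$.

Averaging over $i$ shows that (4) also holds for each of $u_{bc}$, $v_{bc}$ and $w_b$. Fix $b,c$ and drop the subscripts. Note that $u,v\le w$ and $\hat u,\hat v\le\hat w$.

If $w\le2\alpha$, then $\hat u\hat v/\hat w\le\hat w\le5\alpha$. If $w>2\alpha$, then $\hat w\ge(w-\alpha)/2\ge w/4$, and so
$$\frac{\hat u\hat v}{\hat w}\le\frac{4(2u+\alpha)(2v+\alpha)}{w}\le16\,\frac{uv}w+18\alpha.$$
The argument is symmetric in the true and empirical quantities. Summing over $b,c$ gives, for all $f,h,W$,
$$\hat S\le16S+18L^2\alpha\qquad\text{and}\qquad S\le16\hat S+18L^2\alpha.\tag{6}$$

Whenever $\hat r(h,W)=0$, we have $r(h,W)\le\alpha$ by (4). Lemma 4.6(a) then gives $S(g;h,W)\le\alpha/\rho$. By (6), the score (2) of $g$ is at most $16\alpha/\rho+18L^2\alpha$. The score of $\hat f$ is no larger.

For a null test $W$ we have $\hat r(g,W)=0$ almost surely, so the pair $(g,W)$ enters the maximum in (2). Applying (6) again, and using $L^2\ge4$,
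$$S(\hat f;g,W)\le\frac{256\alpha}\rho+306L^2\alpha\le\frac{370L^2\alpha}\rho.\qquad∎$$

**Unique solution.** A set of $2N$ examples contains at most $2Nm$ inputs. By Fact 1,
$$\Pi(2N)\le3mL^2|\mathcal W|\,(2eNmL^2/d)^{2d}.$$
Applying $\log s\le s$ with $s=10^{-5}\tau N/d$ gives
$$2d\log\frac{2eNmL^2}{d}\le2\cdot10^{-5}\tau N+2d\log\frac{2\cdot10^5\,e\,mL^2}{\tau}.$$
Since $\lambda\le2$, we have $\tau\le1/2$. Hence (3), with $C$ large enough, implies $\alpha\le\tau/3000$. We work on the event of Fact 2, which has probability at least $1-\delta$.

Put $\eta_0=\min\{\epsilon,\mu_{\min},\gamma/m\}$, and choose a null $W\in\mathcal W$ with $\lambda(W)=\lambda$. Lemma A.1 and Lemma 4.6(b) give a map $\phi$ with
$$\Delta:=\mu(\phi\circ\hat f\ne g)\le\frac{740L^2\alpha}{\rho^2\lambda}\le\frac{\eta_0}4.$$
If some concept $a$ were outside the range of $\phi$, we would have $\Delta\ge\mu_a\ge\eta_0$. So $\phi$ is a permutation.

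Let $\pi=\phi^{-1}$, so that $\mu(\hat f\ne\pi\circ g)=\Delta$. A union bound over the positions, together with $\alpha\le\eta_0/4$, gives
$$\Pr[\sigma(\pi(\mathbf z))\ne y]\le R_{\rm NeSy}(\hat f)+m\Delta\le\frac\gamma4+\frac\gamma4<\gamma.$$
Therefore $\pi={\rm id}$ and $R_{0/1}(\hat f)=\Delta\le\epsilon$. The lower bound on $\tau$ follows from Lemma 4.5.

**Several solutions.** The targets $g$ and $\pi\circ g$ give the same answers. Renaming concepts preserves both assumptions. Since $\pi$ moves at least two concepts, the targets differ on a set of $\mu$-measure at least $2\mu_{\min}$. No output is within $\epsilon<\mu_{\min}$ of both, so the two success probabilities sum to at most one. ∎

### A.4 Proof of Theorem 4.8

**The task.** Let $\mathcal Z=\{0,\dots,5\}$ and $\mathcal Y=\{\top\}$, and let $\sigma$ accept exactly
$$\mathcal B=\{(0,1),(2,1),(2,3),(4,3),(4,5)\}.$$
A solution permutes $\mathcal B$. It is therefore an automorphism of the path $0,1,\dots,5$ that preserves parity. Reversing the path changes parity, so the solution is unique.

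**The hypothesis space.** Let $k=\lfloor(d+1)/2\rfloor\ge2$, and let $q\ge5$ be a prime chosen below. Put $V=\mathbb F_q^k$. Let $\mathcal H$ be the set of linear hyperplanes of $V$, and $M=|\mathcal H|\ge q^{k-1}$. Each hyperplane has density $1/q$, and two distinct ones intersect in density $1/q^2$.

Let $\mathcal X=(V\times\{+,-\})\cup\{o,s_+,s_-,s_0\}$. For a sign $\omega$ and $H\in\mathcal H$, define $g_{\omega,H}$ as follows.

| Inputs | $(H\times\{\omega\})\cup\{o\}$ | $s_\omega$ | $(V\setminus H)\times\{\omega\}$ | $s_0$ | $V\times\{-\omega\}$ | $s_{-\omega}$ |
|---|---|---|---|---|---|---|
| Concept | 0 | 1 | 2 | 3 | 4 | 5 |

Let $\mathcal F$ consist of these functions. A set shattered by $\mathcal H$ is linearly independent and lies in a hyperplane, so $\mathcal H$ has VC dimension at most $k-1$.

If $\mathcal F$ N-shatters $n$ points, Sauer's lemma applied to each sign gives $2^n\le2\sum_{j\le k-1}\binom nj$. This forces $n\le2k-1\le d$.

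**The distributions.** Put $\theta=4\kappa$ and $\xi=\theta/q$. Define a reference law $D_0$ as follows. Draw $(p,\omega')$ uniformly from $V\times\{+,-\}$ and set $x_1=(p,\omega')$. Set $x_2=s_0$ with probability $\theta$, and $x_2=s_{\omega'}$ otherwise.

The law $D_{\omega,H}$ differs from $D_0$ only on the event $A_\omega=\{\omega'=\omega,\ x_2=s_0\}$, where $p$ is instead uniform on $V\setminus H$. Under $g_{\omega,H}$, the five sequences of $\mathcal B$ have probabilities
$$\frac{1-\theta}{2q},\qquad\frac{(1-\theta)(1-1/q)}2,\qquad\frac\theta2,\qquad\frac\theta2,\qquad\frac{1-\theta}2.\tag{7}$$
Given $\mathbf z$, the input $x_2$ is determined and the law of $x_1$ depends only on $z_1$. Thus $\rho=1$.

The likelihood ratio of $D_{\omega,H}$ to $D_0$ is
$$\ell_{\omega,H}=1+\mathbf 1_{A_\omega}\psi_H(p),\qquad\psi_H(p)=\frac{\mathbf 1[p\notin H]}{1-1/q}-1.$$
For uniform $p$, the variables $\psi_H$ are centered and pairwise independent, with $\mathbb E\psi_H^2=1/(q-1)$ and $\mathbb E|\psi_H|=2/q$. As $D_0(A_\omega)=\theta/2$,
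$$\mathbb E_{D_0}[\ell_{\omega,H}\,\ell_{\omega,H'}]\le1+\xi\,\mathbf 1[H=H'],\qquad{\rm TV}(D_{\omega,H},D_0)\le\xi/2.\tag{8}$$

**Case $\kappa\le\epsilon$.** By Bertrand's postulate, choose $q\in[1/(8\kappa),1/(4\kappa)]$. All the probabilities in (7) are then at least $\kappa$.

The point $s_+$ has $\mu$-measure $(1-\theta)/4>\epsilon$, and its concept determines $\omega$. A successful learner therefore identifies $\omega$ with probability at least $7/8$.

Let $\bar D_\omega$ be the average of $D_{\omega,H}^{\otimes N}$ over $H$. By (8), $\chi^2(\bar D_\omega\,\|\,D_0^{\otimes N})\le e^{N\xi}/M$. Using ${\rm TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality,
$$\frac34\le{\rm TV}(\bar D_+,\bar D_-)\le\sqrt{e^{N\xi}/M}.$$

**Case $\epsilon<\kappa$.** Choose $q\in[1/(50\epsilon),1/(25\epsilon)]$ and fix $\omega=+$. Let $D'_H$ and $D'_0$ be the equal mixtures of $D_{+,H}$ and $D_0$, respectively, with the point mass at $(o,s_+)$.

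The sequence $(0,1)$ now has probability at least $1/2$. The other probabilities in (7) are halved and remain at least $\kappa$. Concept $0$ occurs only in $(0,1)$, so still $\rho=1$. The bounds (8) hold for the mixtures as well.

Each point of $V\times\{+\}$ has $\mu$-measure at least $1/(10|V|)$. An output of risk at most $\epsilon$ thus errs on at most $10\epsilon|V|$ of these points. Two different targets disagree on at least $|V|/q\ge25\epsilon|V|$ of them. So a successful learner yields an estimate $\hat H$ that equals $H$ with probability at least $7/8$.

Applying the Cauchy–Schwarz inequality twice, together with (8),
$$\frac78\le\frac1M\sum_H D_H'^{\otimes N}(\hat H=H)\le\frac1M\sum_H\sqrt{e^{N\xi}\,D_0'^{\otimes N}(\hat H=H)}\le\sqrt{e^{N\xi}/M}.$$

**Conclusion.** In both cases $e^{N\xi}\ge\frac9{16}M\ge\sqrt M$.

In both cases the learner must also distinguish two laws at total variation distance at most $\xi$. Their $N$-fold products share mass at least $(1-\xi)^N\ge e^{-2N\xi}$, so $2\delta\ge e^{-2N\xi}$. Together these give
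$$N\ge\frac q{8\kappa}\max\Big\{(k-1)\log q,\ \log\frac1{2\delta}\Big\}.$$
Finally, $q\ge1/(50\eta)$, $k-1\ge d/4$, $\log q\ge\frac14\log(1/\eta)$ and $\log\frac1{2\delta}\ge\frac23\log\frac1\delta$. This proves the bound. Within each case all instances have the same $P$, so revealing $P$ changes nothing. ∎

### A.5 Proof of Theorem 4.10

**A realized shortcut relation prevents learning.** Suppose that $f,f'$ realize $\Gamma$. For each $(a,b)\in\Gamma$, choose one input with $f$-value $a$ and $f'$-value $b$. Let $T$ be the set of chosen inputs, so $|T|\le L^2$.

On $T^m$ we have $\sigma(f(\mathbf x))=\sigma(f'(\mathbf x))$. Draw $\mathbf x$ uniformly from the sequences in $T^m$ for which this value is not $\bot$.

Both projections of $\Gamma$ are onto. Hence, under either target, the support is $\mathcal B$ and we may take $\kappa=L^{-2m}$. Given the concepts, the inputs are independent and uniform on the corresponding parts of $T$, so $\rho=1$.

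The two instances generate the same data. They disagree at some point of $T$, and that point has $\mu$-measure at least $\kappa/m$. So for $\epsilon<\kappa/m$, no learner succeeds on both with probability above $1/2$.

**Infinite anchored dimension prevents learning.** Fix a learner that uses $N$ examples, and let $n=2mN$. By the pigeonhole principle, some $\mathcal F_{\mathbf t}$ N-shatters $2n$ points with the same two concepts $a,c$ at every point. Group these points into $n$ pairs.

For $\mathbf s\in\{0,1\}^n$, choose $g_{\mathbf s}\in\mathcal F_{\mathbf t}$ that labels one point of pair $j$ by $a$ and the other by $c$, in the order given by $s_j$. Let $P$ be uniform on $\mathcal B$, so $\kappa=1/|\mathcal B|$. Generate the inputs independently:

- For concept $a$ or $c$, draw a uniform pair and take its point with that concept.
- For any other concept $b$, take $t_b$.

Let $\mathbf s$ be uniform. At least $n/2$ pairs are never drawn, and their bits remain uniform given the sample. On each such pair the output errs with probability at least $1/2$, at a point of $\mu$-measure at least $\kappa/(mn)$. The expected concept risk is therefore at least $\kappa/(4m)$. A learner that succeeded with $\epsilon=\delta=\kappa/(10m)$ would have expected risk at most $\kappa/(5m)$, a contradiction.

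**The two conditions suffice.** First draw $N_0=\lceil\kappa^{-1}\log(2L/\delta)\rceil$ examples. With probability at least $1-\delta/2$, every concept occurs among their inputs.

Let $\mathcal F_0$ be the union of the classes $\mathcal F_{\mathbf t}$ over all $\mathbf t$ with entries among these inputs. On the event just described, $g\in\mathcal F_0$. The class $\mathcal F_0$ is a union of at most $(mN_0)^L$ classes of bounded Natarajan dimension. By Fact 1, its growth function is bounded by a polynomial that does not depend on the instance or on the first sample.

On a fresh sample, run SwapERM over $\mathcal F_0$ with $\mathcal W=\{W_0\}$. Restrict the minimization to those $f$ for which $f(\mathbf x)$ takes every value in $\mathcal B$ with frequency at least $\kappa/4$. If there is no such $f$, return any function.

Form $\mathcal E$ from $\mathcal F_0$, and add the events $\{f(\mathbf x)=\mathbf z'\}$. Put
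$$\beta=L^{-2}\min\{\epsilon,\kappa/(32m)\}.$$
By Fact 2, a sample size independent of the instance makes (4) hold with probability at least $1-\delta/2$, for an $\alpha$ satisfying
$$\alpha\le\frac\kappa{16},\qquad\alpha<\kappa(\rho\beta)^m,\qquad\frac{370L^2\alpha}\rho<\frac{\rho\beta^2\kappa}m.$$
By (4), $g$ meets the frequency restriction, so Lemma A.1 applies. Also by (4), the output satisfies $\Pr[\hat f(\mathbf x)=\mathbf z']\ge\kappa/16$ for all $\mathbf z'\in\mathcal B$.

Define
$$\Gamma=\{(a,b):\mu(g=a,\hat f=b)\ge\beta\}.$$
The pairs outside $\Gamma$ have total measure at most $L^2\beta$. We establish three properties.

(i) *If $\mathbf z\in\mathcal B$ and $\mathbf z\,\Gamma\,\mathbf z'$, then $\sigma(\mathbf z')=\sigma(\mathbf z)$.* Applying Assumption 3.2 one position at a time gives $\Pr[\hat f(\mathbf x)=\mathbf z'\mid\mathbf z]\ge(\rho\beta)^m$. Different answers would imply $R_{\rm NeSy}(\hat f)\ge\kappa(\rho\beta)^m>\alpha$, contradicting Lemma A.1.

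(ii) *If $(a,b),(c,b)\in\Gamma$, then replacing one occurrence of $a$ by $c$ in a sequence of $\mathcal B$ preserves its answer.* Otherwise $a\ne c$ and $\lambda_{W_0}(a,c)\ge\kappa/m$. Then (5) gives $S(\hat f;g,W_0)\ge\rho\beta^2\kappa/m$, contradicting Lemma A.1.

(iii) *For every $\mathbf z'\in\mathcal B$ there is $\mathbf z''\in\mathcal B$ with $\mathbf z''\,\Gamma\,\mathbf z'$.* The probability that $(g(x_i),\hat f(x_i))\notin\Gamma$ for some $i$ is at most $mL^2\beta\le\kappa/32$. This is less than $\Pr[\hat f(\mathbf x)=\mathbf z']$.

The first projection of $\Gamma$ is onto because $\mu_a\ge\kappa/m>L\beta$ for every $a$. The second is onto by (iii).

Now let $\mathbf z\,\Gamma\,\mathbf z'$. We show that $\sigma(\mathbf z)=\sigma(\mathbf z')$.

- If $\mathbf z\in\mathcal B$, this is (i).
- If $\mathbf z'\in\mathcal B$, take $\mathbf z''$ from (iii). By (ii), we can change $\mathbf z''$ into $\mathbf z$ one position at a time while preserving the answer, and hence staying in $\mathcal B=\sigma^{-1}(\mathcal Y)$. So $\mathbf z\in\mathcal B$, and (i) applies.
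- If neither sequence is in $\mathcal B$, both have value $\bot$.

Thus $\Gamma$ satisfies the first two conditions of a shortcut relation, and it is realized by $g$ and $\hat f$. Since $\mathcal F$ realizes no shortcut relation, $\Gamma$ is the identity. Therefore $R_{0/1}(\hat f)\le L^2\beta\le\epsilon$ with probability at least $1-\delta$. ∎
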